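# The Four Rates of Sequential Prediction with Abstention under Adversarial Injections

Claude

*Autonomous unpublished manuscript*

## Abstract

In the adversarial injection model, a learner predicts the labels of an i.i.d. stream into which an adversary has inserted correctly labeled points. Abstaining on the inserted points is free. For binary labels, an unknown distribution and an oblivious adversary, finite VC dimension is known to give error $O(\sqrt T)$ in $T$ rounds.

We determine the optimal rate in this setting for every hypothesis class over every label set, including classes of partial functions. Only four rates occur: $O(1)$, $\Theta(\log T)$, $\tilde\Theta(\sqrt T)$ and $\Theta(T)$. Learnability is characterized by a new parameter, the *flip dimension*, and it is strictly more demanding than PAC learnability. A scale-sensitive version characterizes learnability for every bounded metric loss. For regression with fat-shattering dimension $O(\gamma^{-p})$, the optimal worst-case rate is $\tilde\Theta(T^{\max\{1/2,\,p/(p+1)\}})$. Our main tool is a nearly tight bound on the length of a relabeling game, which takes the place of the Sauer–Shelah lemma.

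## 1 Introduction

Consider a learner that labels a stream of instances one at a time, where the true labels come from an unknown member of a class $\mathcal F$. On an i.i.d. stream it can succeed whenever $\mathcal F$ is PAC learnable. On an arbitrary stream it needs finite Littlestone dimension, which even thresholds lack.

Goel, Hanneke, Moran and Shetty [GHMS23] proposed a model between these extremes. An adversary injects any number of correctly labeled points into an i.i.d. stream, and the learner may abstain. Every wrong prediction is charged, but an abstention is charged only on an i.i.d. round. They asked whether abstention recovers the guarantees of stochastic learning. They also asked for the complexity of learning with an unknown distribution, and for characterizations in multiclass classification, partial concept classes and regression.

For binary classes and oblivious injections, the worst case is now understood: classes of VC dimension $d$ have error $O(\sqrt{dT})$, and some of them need this much [BEGNY26]. This does not identify the rate of a given class. The proofs also count shattered sets by an inclusion–exclusion argument that breaks down for general labels. We therefore ask:

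> *Which prediction problems can be learned under adversarial injections, and how fast?*

### 1.1 Main Contributions

Our results concern an unknown distribution and an oblivious adversary. Section 3.3 has the formal statements.

- **A characterization.** A class of total or partial functions, over any label set, has sublinear error exactly when its flip dimension is finite. For a bounded metric loss, the dimension must be finite at every scale.
- **All possible rates.** In classification, the optimal error is $O(1)$, $\Theta(\log T)$, $\tilde\Theta(\sqrt T)$ or $\Theta(T)$, and a combinatorial dimension marks each boundary. In particular, error below $T/2$ at a single horizon implies error $\tilde O(\sqrt T)$ at all horizons. To our knowledge, the gap between $\log T$ and $\sqrt T$ is new even for binary classes.
- **A separation from PAC learning.** Some class has error at most $1+\ln T$ on i.i.d. streams and at least $T/2$ under injections, even when the distribution is known. So the binary equivalence with PAC learning does not extend.
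- **Sharp rates for regression.** For fat-shattering dimension $O(\gamma^{-p})$, the optimal worst-case exponent of $T$ is $\max\{1/2,\,p/(p+1)\}$.

### 1.2 Related Work

**Adversarial injections.** For an unknown distribution, [GHMS23] treated VC dimension one and axis-aligned rectangles. Edelman and Goel [EG26] proved an $\Omega(\sqrt T)$ lower bound for one class of VC dimension one. Yu and Blanchard [YB26] obtained sublinear error for all VC classes against oblivious adversaries. The closest work is that of Blanchard, Edelman, Goel, Narayanan and Yu [BEGNY26], who improved this to $O(\sqrt{dT})$. Montasser [Mon26] gave agnostic guarantees under a bracketing assumption. All of these concern binary labels.

From [GHMS23, EG26] we take the principle of predicting only when a mistake would lower a potential, and the leave-one-out analysis of abstentions. Our lower bounds with one hidden clean block adapt the construction of [EG26].

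**Multiclass learning.** PAC learnability is characterized by the DS dimension [DS14, BCDMY22], and online learnability by the Littlestone dimension [Lit88, DSBS15]. Rates have been classified in transductive online learning [HMS23, HRSS24]; see also [HS26]. The flip dimension quantifies over all orders of the points, as the game of self-directed learning does [GS94, DH24], but it also fixes a default labeling. Our examples use labels that reveal part of the target, a device familiar from [DS14].

**Stars.** The parameter that separates $\log T$ from $\sqrt T$ iterates the star number [HY15]. It is a finite, multiclass relative of the star trees of [HKMV24]. A different combination of stars and mistake trees appears in [WHGS23].

**Shattering permutations.** Raz [Raz00] and Cibulka and Kynčl [CK12] bounded the size of families of permutations in which no small set appears in every order. Looking for many points that recur in several successive time intervals is an idea from that work and from the theory of Davenport–Schinzel sequences. In our problem the obstructing order depends on labels revealed along the way, which calls for a different argument.

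## 2 Preliminaries

Let $\mathcal X$ be a domain and $(\mathcal Y,\rho)$ a metric space of diameter at most one. *Classification* is the case $\rho(a,a')=\mathbb 1[a\ne a']$, with $\mathcal Y$ of any size. A class is a set of functions from $\mathcal X$ to $\mathcal Y$, which may be partial in the sense of [AHHM21]. We assume that all events below are measurable, which is automatic for countable $\mathcal X$.

A *sample* is a finite sequence $S=((x_i,y_i))_i$. The sample $S_{-i}$ omits entry $i$, and $S^{i\to a}$ replaces its label by $a$. For a class $V$, let $V|_S$ consist of the $f\in V$ with $f(x_i)=y_i$ for all $i$. We write $V^{x\to a}$ for $V|_{((x,a))}$, and call $S$ *realizable* if $\mathcal F|_S\neq\emptyset$.

Given a scale $\gamma\in[0,1)$, two labels are *far* if their distance exceeds $\gamma$. In classification we take $\gamma=0$, so far means different, and we drop $\gamma$ from the notation.

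**Definition 2.1 (Flip dimension).** A class $V$ *flip-shatters* a sample $S$ if

1. $V|_S\neq\emptyset$, and
2. for every $i$ there is a label $a$ far from $y_i$ such that $V^{x_i\to a}$ flip-shatters $S_{-i}$.

In particular, $V$ flip-shatters the empty sample exactly when $V\ne\emptyset$. The *flip dimension* $\mathrm{FDim}_\gamma(\mathcal F)$ is the supremum of the lengths of the samples that $\mathcal F$ flip-shatters.

In words, an opponent names the points one at a time, in any order. Each named point must get a new label immediately, and the whole sample must stay realizable.

For binary labels this is the VC dimension. For total multiclass classes it lies between the Natarajan and graph dimensions, directly from their definitions. It is therefore finite for every PAC learnable total class with finitely many labels.

The next two definitions are used only for classification.

**Definition 2.2 (Star-tree dimension).** Fix $b\ge1$. Set $s_b(\emptyset)=-1$, and $s_b(V)\ge0$ for nonempty $V$. For $m\ge 0$, declare $s_b(V)\ge m+1$ if there are a sample $S$ of length $b$ with $V|_S\ne\emptyset$, and labels $a_i\neq y_i$, such that
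$$s_b\big(V|_{S^{i\to a_i}}\big)\ge m\qquad\text{for every } i.$$
We call such an $S$ a *star*. Its instances are necessarily distinct. Let $\mathrm{STDim}(\mathcal F)$ be the supremum of the $b$ with $s_b(\mathcal F)\ge b$, or zero if there is none.

By induction, $s_b(V)$ is nondecreasing in $V$ and nonincreasing in $b$.

**Definition 2.3 (Littlestone dimension).** Set $\mathrm{LDim}(\emptyset)=-1$, and $\mathrm{LDim}(V)\ge0$ for nonempty $V$. For $m\ge0$, declare $\mathrm{LDim}(V)\ge m+1$ if some $x$ has two distinct labels $a$ with $\mathrm{LDim}(V^{x\to a})\ge m$.

## 3 Abstention Framework

### 3.1 Protocol

The adversary chooses a distribution $\mathcal D$ on $\mathcal X$ and a target $f^\star\in\mathcal F$. The learner knows only $\mathcal F$ and $T$. Each round $t=1,\dots,T$ proceeds as follows.

1. The round is either *clean* ($c_t=0$), and $x_t$ is a fresh draw from $\mathcal D$, or *injected* ($c_t=1$), and the adversary picks $x_t$.
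2. The learner sees $x_t$, but not $c_t$, and outputs $\hat y_t\in\mathcal Y\cup\{\bot\}$.
3. The learner sees $y_t=f^\star(x_t)$.

A partial target must be defined at the injected points and $\mathcal D$-almost everywhere. An *oblivious* adversary fixes the injected rounds and points in advance. An *adaptive* one may choose them from the past.

### 3.2 Objective

The learner's error is
$$\mathsf{Error}=\sum_{t:\,\hat y_t\ne\bot}\rho(\hat y_t,y_t)+\sum_{t=1}^T\mathbb 1[c_t=0,\ \hat y_t=\bot].$$
Let $\mathcal E_T(\mathcal F)$ be the infimum over randomized learners of the worst-case expected error against oblivious adversaries. By averaging, lower bounds may use a random oblivious adversary. Constants, and the powers of $\log T$ hidden by a tilde, may depend on $\mathcal F$.

### 3.3 Main Theorems

**Theorem 3.1.** *In classification, every class $\mathcal F$ satisfies exactly one of the following conditions and has the corresponding rate.*

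| Condition | $\mathcal E_T(\mathcal F)$ |
|---|---|
| $\mathrm{LDim}<\infty$ | $O(1)$ |
| $\mathrm{LDim}=\infty$ and $\mathrm{STDim}<\infty$ | $\Theta(\log T)$ |
| $\mathrm{STDim}=\infty$ and $\mathrm{FDim}=d<\infty$ | $\Omega(\sqrt T)$ and $\sqrt T\,(\log T)^{O(d^2)}$ |
| $\mathrm{FDim}=\infty$ | between $T/2$ and $T$ |

**Theorem 3.2.** *For any metric $\rho$ of diameter at most one, $\mathcal E_T(\mathcal F)=o(T)$ if and only if $\mathrm{FDim}_\gamma(\mathcal F)<\infty$ for every $\gamma\in(0,1)$. The same holds if the learner is told $\mathcal D$.*

All four cases of Theorem 3.1 occur. Examples are, in order, finite classes, thresholds, indicators of finite paths from the root of an infinite tree with infinite degrees, and all binary functions on $\mathbb N$.

## 4 Warm-up: When Abstention Cannot Help

We begin with the obstruction that motivates Definition 2.1. If labels can be flipped in any order, then the adversary can flip them in a random order. Its injections then look exactly like clean draws.

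**Proposition 4.1.** *If $\mathrm{FDim}_\gamma(\mathcal F)=\infty$, then $\mathcal E_T(\mathcal F)\ge\gamma T/2$. In classification, $\mathcal E_T(\mathcal F)\ge T/2$. Both bounds hold even if the learner is told $\mathcal D$.*

*Proof.* Take a flip-shattered sample $S$ of length $N$, and call its labels the defaults. Its instances are distinct, since flipping one copy of a repeated instance would contradict the other. Let $\mathcal D$ be uniform on them.

The adversary draws independent fair bits $c_t$, and draws each injected point independently from $\mathcal D$. It flips the injected points in order of first appearance, using a fixed rule to choose the labels promised by Definition 2.1. The resulting relabeling of $S$ is realizable. Let $f^\star$ realize it.

The sequence $(x_t)$ is i.i.d. and independent of $(c_t)$. Condition on its terms being distinct, which has probability at least $1-T^2/N$. If $c_t=0$, then $y_t$ is the default label of $x_t$. If $c_t=1$, then $y_t$ is a far label determined by $x_1,\dots,x_t$ and $c_1,\dots,c_{t-1}$.

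The learner's information at round $t$ is therefore independent of $c_t$. Abstaining costs $1/2$ in expectation. By the triangle inequality, predicting costs at least half the distance between the two possible labels. Sum over $t$ and let $N\to\infty$. ∎

### 4.1 Example: labels that record their history

For a finite sequence $z=(z_1,\dots,z_m)$ of distinct natural numbers, define
$$f_z(z_j)=(z_1,\dots,z_j),\qquad f_z(x)=\mathsf{blank}\ \text{ for all other }x.$$
Let $\mathcal F_{\rm all}$ be the class of all these functions.

**Proposition 4.2.** *The class $\mathcal F_{\rm all}$ is PAC learnable, and it has expected error at most $1+\ln T$ when there are no injections. However, $\mathcal E_T(\mathcal F_{\rm all})\ge T/2$.*

*Proof.* Predict with $f_w$, where $w$ is the longest label seen so far, or the empty sequence if all labels have been blank. A mistake on the $t$-th draw requires its label to be strictly longer than all earlier ones. By symmetry this has probability at most $1/t$.

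On the other hand, every all-blank sample on distinct points is flip-shattered. Label each named point by the list of points named so far, and apply Proposition 4.1. ∎

### 4.2 Beyond shattering-based learning

Let $\mathcal F_{\rm inc}$ contain only the $f_z$ with $z$ increasing. Its set of non-blank points can be any finite set, so its graph dimension is infinite.

**Proposition 4.3.** *We have $\mathrm{FDim}(\mathcal F_{\rm inc})=1$. For $T\geq4$, its minimax error is at least $\lfloor\sqrt T\rfloor/4$ even if the learner is told $\mathcal D$.*

*Proof.* One blank example is flip-shattered. Now take two examples at $x<x'$, and note that a non-blank label at $x'$ determines the label at $x$. If the default at $x'$ is non-blank, then $x$ cannot be flipped first. If it is blank, then $x$ cannot be flipped after $x'$.

For the lower bound, let $k=\lfloor\sqrt T\rfloor$. Let $\mathcal D$ be uniform on $k$ consecutive cells of $N$ integers each. Use $k$ phases of $k$ rounds. In phase $j$, each round is injected with probability $1/k$ until one injection has occurred, and the injected point is uniform in cell $j$. All other rounds are clean. The target is $f_z$, where $z$ lists the injected points. Some clean point hits $z$ with probability at most $T/N$, so as $N\to\infty$ we may treat all clean labels as blank.

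Consider a round of phase $j$ with no earlier injection in that phase. Each point of cell $j$ arrives as an injection with probability $1/(kN)$, and as a clean point with probability at least $1/(2kN)$. The output $\mathsf{blank}$ costs one in the first case. Every other output, including $\bot$, costs one in the second. The round therefore costs at least $1/(2k)$. Each phase has $k(1-(1-1/k)^k)\ge k/2$ such rounds in expectation. ∎

For binary VC classes, a known distribution gives logarithmic error, because every mistake shrinks a polynomially bounded potential by a constant factor [GHMS23, BEGNY26]. Proposition 4.3 rules out such an argument for the flip dimension. We will work with a potential that drops by only one per mistake.

## 5 Rank-based Learner for Finite Flip Dimension

Fix a scale $\gamma$, a horizon $T\ge2$ and an integer $b\ge1$. Our potential is the length of a game. One player repeatedly offers $b$ examples whose labels can be flipped, and the other chooses which to flip.

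**Definition 5.1 (Flip rank).** Let $H$ be a sample and $J$ a set of its positions, called *active*. Set $R(H,J)=-1$ if $H$ is not realizable. Otherwise $R(H,J)\ge0$, and for $m\ge0$ we declare $R(H,J)\ge m+1$ if at least $b$ positions $i\in J$ have a label $a$ far from $y_i$ with
$$R(H^{i\to a},J\setminus\{i\})\ge m.$$
Let $r(L)$ be the maximum of $R(H,J)$ over $|H|\le T$ and $|J|\le L$.

The first two properties below follow by induction, and the third is immediate.

- **(R1)** $R(H,J)\le|J|$, and $R(H,J)\le0$ if $|J|<b$. Permuting the positions of $H$ and $J$ together does not change $R$.
- **(R2)** Enlarging $J$ cannot decrease $R$. Appending an inactive example to $H$ cannot increase it.
- **(R3)** If $H$ is realizable, fewer than $b$ positions $i\in J$ have a far label $a$ with $R(H^{i\to a},J\setminus\{i\})\ge R(H,J)$.

Put $h=\lceil\log_2T\rceil+1$, and consider the binary tree of dyadic subintervals of $\{1,\dots,2^{h-1}\}$. Given $t$, look at the siblings of the intervals containing $t$. Those before $t$ are its *past blocks*, and those after $t$ are its *future blocks*. These blocks are disjoint, there are fewer than $h$ of them, and the past blocks partition $\{1,\dots,t-1\}$.

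The learner keeps one rank for each past block. It predicts when, for some block, all labels that preserve the rank are close together. Let $H_t$ be the labeled history after round $t$.

> **Algorithm 1: Rank-based prediction with abstention**
>
> Independently for each dyadic interval $I$, draw $q_I$ uniformly from $[1/2,1]$. Form $J_I\subseteq I$ by keeping each element independently with probability $q_I$.
>
> For $t=1,\dots,T$:
> 1. Receive $x_t$. For each past block $I$ of $t$, let
> $$Y_{t,I}=\big\{a\in\mathcal Y:\ R\big((H_{t-1},(x_t,a)),J_I\big)=R(H_{t-1},J_I)\big\}.$$
> 2. If some $Y_{t,I}$ has diameter at most $2\gamma$, *follow* one such $I$. That is, predict a member of $Y_{t,I}$, or any label if it is empty.
> 3. Otherwise output $\bot$.

**Theorem 5.2.** *Suppose $\mathrm{FDim}_\gamma(\mathcal F)=d<\infty$. Put*
$$n=d+1,\qquad \Lambda=6n(24n)^n\,h^{n^2+n+1}.$$
*With $b=\lceil\sqrt{\Lambda T}\rceil$, Algorithm 1 satisfies, against every oblivious adversary,*
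$$\mathbb E[\mathsf{Error}]\le2\gamma T+7h^2\sqrt{\Lambda T}.$$

The main step is the following combinatorial bound.

**Lemma 5.3 (Rank bound).** *With $\mathcal F$ and $\Lambda$ as in Theorem 5.2, $r(L)\le\Lambda L/b$ for all $b\geq1$ and $L\le T$.*

The class $\mathcal F_{\rm inc}$ shows that the dependence on $L/b$ is optimal. Start from $L$ blank examples and offer the $j$-th group of $b$ consecutive points at step $j$. This game lasts $\lfloor L/b\rfloor$ steps.

### 5.1 Bounding the rank

In a long game, the same positions must be offered many times. We first show that these offers spread over many future blocks.

**Lemma 5.4.** *Let $Z\subseteq\{1,\dots,2^{h-1}\}$ and $K,n\ge1$. Call an interval heavy if it contains at least $K$ elements of $Z$. Then at most $Kh^n$ elements of $Z$ have fewer than $n$ heavy future blocks.*

*Proof.* For a dyadic interval $Q$ of length $2^e$, count the elements of $Z\cap Q$ with fewer than $n$ heavy future blocks inside $Q$. Let $g(e,n)$ be the maximum of this count over $Q$. Clearly $g(e,0)=0$ and $g(0,n)\le1$. We show by induction that $g(e,n)\le K(e+1)^n$.

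Let $e,n\ge1$. If the right half of $Q$ is heavy, it is a heavy future block of every element of the left half. The count is then at most $g(e-1,n-1)+g(e-1,n)$. Otherwise the right half has fewer than $K$ elements, and the count is at most $g(e-1,n)+K$. Both expressions are at most $Ke^{n-1}+Ke^n\le K(e+1)^n$. Take $e=h-1$. ∎

To prove Lemma 5.3, we play the game at random. Every realizable tuple that is not flip-shattered has an entry whose flip leaves the rest unshattered. A random play hits such entries often. We use this to shorten the unshattered tuples one entry at a time, until the empty tuple is unshattered, which is impossible.

*Proof of Lemma 5.3.* Set
$$\eta=\frac1{2h^n},\qquad\theta=\frac{\eta}{12n},\qquad u=3nh,\qquad K=u\,\theta^{-n}.$$
Then $K$ is an integer and $\Lambda=2Kh^n$. Suppose for contradiction that $|H|\le T$ and
$$m:=R(H,J)>2Kh^n|J|/b.\tag{1}$$
By (R1), $m\le T$. Throughout the proof, $(x_i,y_i)$ denotes the original entry $i$ of $H$.

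**The random play.** At step $t=1,\dots,m$, Definition 5.1 provides a set $B_t\subseteq J$ of exactly $b$ positions not yet flipped. Each has a far label whose use leaves rank at least $m-t$. Choose $B_t$ and these labels by a fixed rule from the earlier steps, and say that the positions of $B_t$ are *offered* at step $t$. Pick $z_t$ uniformly from $B_t$, give it its new label $a_t$, and deactivate it. The sample is realizable after every step, and a flipped position is never offered again.

For steps $\tau=(t_1<\dots<t_k)$, let $V_\tau$ be the set of $f\in\mathcal F$ that agree with the $k$ new labels assigned at those steps. This class is always nonempty.

For a tuple $w$ of positions in $J$, with repetitions allowed, let $H[w]$ be the corresponding sample of original entries. Say that $\tau$ *blocks* $w$ if $V_\tau$ does not flip-shatter $H[w]$. Define
$$A(\tau,w)=\{i\in J:\ V_\tau^{x_i\to a}\text{ fails to flip-shatter }H[w]\text{ for every }a\text{ far from }y_i\}.$$
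This set is determined by the play up to step $t_k$. The definitions give two facts.

- **(a)** If $t$ comes after all steps of $\tau$ and $z_t\in A(\tau,w)$, then $(\tau,t)$ blocks $w$.
- **(b)** If $\tau$ blocks $w$ and $V_\tau|_{H[w]}\ne\emptyset$, then $w_\ell\in A(\tau,w_{-\ell})$ for some coordinate $\ell$.

**Step 1: choose a typical play.** Fix a step $j\le m$ and a future block $I$ of $j$, ignoring any steps beyond $m$. For $t\in I$, let $E_t$ consist of the positions of $B_j\cap B_t$ offered fewer than $K$ times in $I$ before step $t$. For $A\subseteq J$, put
$$N_{j,I}(A)=\sum_{t\in I}\mathbb 1[z_t\in A\cap E_t],\qquad \mu_{j,I}(A)=\sum_{t\in I}\frac{|A\cap E_t|}{b}.$$

Suppose $A$ is determined before $I$ begins. Then each term of $\mu=\mu_{j,I}(A)$ is the conditional mean, given the past, of the corresponding term of $N=N_{j,I}(A)$. A Bernoulli variable $\xi$ with mean $p$ satisfies $\mathbb E\exp(s\xi)\le\exp(p(\exp(s)-1))$. Applying this step by step with $s=\pm1$ gives
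$$\mathbb E\exp(N-2\mu)\le1,\qquad\mathbb E\exp(\mu/2-N)\le1.$$
By Markov's inequality, each of the bounds $N\le2\mu+u$ and $N\ge\mu/2-u$ fails with probability at most $\exp(-u)$.

For every $j$ and $I$, apply the first bound to $A=J$. Apply the second to $A(\tau,w)$ for every $k<n$, every $\tau$ of length $k$ preceding $I$, and every $w\in J^{n-k-1}$. The number of applications is at most
$$Th(1+nT^{n-1})\le(n+1)hT^n<\exp(u).$$
Some play therefore satisfies all of them, and we fix it from now on.

Each of the $b$ positions of $B_j$ lies in $E_t$ for at most $K$ steps $t\in I$, so $\mu_{j,I}(J)\le K$. Since $u\le K$, our play satisfies
$$N_{j,I}(J)\le3K,\qquad N_{j,I}(A(\tau,w))\ge\tfrac12\mu_{j,I}(A(\tau,w))-u\tag{2}$$
for all these choices.

**Step 2: find positions that recur.** There are $mb$ pairs $(j,i)$ with $i\in B_j$. Call a pair *good* if $j$ has at least $n$ future blocks in each of which $i$ is offered at least $K$ times. Apply Lemma 5.4, for each $i$, to the set of steps at which $i$ is offered. At most $Kh^n|J|$ pairs are not good, and by (1) this is less than $mb/2$.

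Hence some $j$ belongs to more than $b/2$ good pairs. There are at most $h^n$ ways to choose $n$ of its future blocks. By pigeonhole, there are future blocks $I_1<\dots<I_n$ of $j$ and a set $G\subseteq B_j$ with $|G|\ge\eta b$, such that every position of $G$ is offered at least $K$ times in every $I_k$. Consequently,
$$\mu_{j,I_k}(A)\ge K|A\cap G|/b\qquad\text{for all }A\subseteq J\text{ and }k\le n.\tag{3}$$

**Step 3: shorten the blocked tuples.** We claim that for each $k=0,\dots,n$, some $\tau\in I_1\times\dots\times I_k$ blocks at least a $\theta^k$ fraction of $G^{n-k}$. For $k=0$ this holds because $n>d$.

Suppose $\tau$ works for some $k<n$. The positions of $G$ are offered in $I_{k+1}$, so none is flipped before that block begins. The sample at that moment is realizable. It contains the new labels of $\tau$ and the original labels on $G$. Thus $V_\tau|_{H[w]}\ne\emptyset$ for every tuple $w$ from $G$, and fact (b) applies to every blocked one.

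Let $w'$ be uniform in $G^{n-k-1}$. A union bound over the coordinate in (b) gives
$$\mathbb E_{w'}\,|A(\tau,w')\cap G|\ge\theta^k|G|/n.$$
Combining this with (2) and (3),
$$\mathbb E_{w'}\,N_{j,I_{k+1}}(A(\tau,w'))\ \ge\ \frac{K\eta\theta^k}{2n}-u\ =\ 6K\theta^{k+1}-K\theta^n\ \ge\ 3K\theta^{k+1}.$$
The left side is the sum of $\Pr_{w'}[z_t\in A(\tau,w')]$ over the steps $t\in I_{k+1}$ with $z_t\in E_t$. By (2) there are at most $3K$ such steps, so one of these probabilities is at least $\theta^{k+1}$. By fact (a), appending that step to $\tau$ proves the claim for $k+1$.

For $k=n$, the claim says that some $\tau$ blocks the empty tuple. This means $V_\tau=\emptyset$, a contradiction. ∎

### 5.2 Abstention and misclassification error

The next two lemmas hold for every class and every $b$.

Property (R3) bounds the number of rank-preserving flips, but leaving an example out may itself change the rank. The random density $q_I$ ensures that few examples have this effect.

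**Lemma 5.5 (Abstention error).** *Against an oblivious adversary, Algorithm 1 abstains on at most $2h^2(b+r(T))$ clean rounds in expectation.*

*Proof.* Fix a clean round $t$ and a past block $I$ of $t$, and write $H=H_t$. For the analysis, form $J$ from $J_I$ by adding $t$ independently with probability $q_I$. Call a position $i\in I\cup\{t\}$

- *loose* if some label $a$ far from $y_i$ has $R(H^{i\to a},J\setminus\{i\})\ge R(H,J\setminus\{i\})$;
- *pivotal* if $R(H,J\cup\{i\})>R(H,J\setminus\{i\})$.

Neither property depends on whether $i\in J$.

If the learner abstains at round $t$, then $Y_{t,I}$ contains two labels more than $2\gamma$ apart. One of them, say $a$, is far from $y_t$. By (R2),
$$R(H^{t\to a},J_I)=R(H_{t-1},J_I)\ge R(H,J_I),$$
so $t$ is loose.

We now count loose positions, conditioning on $H$ and $q_I=q$. By (R3), fewer than $b$ positions of $J$ are loose and not pivotal. Each position lies in $J$ with probability $q\ge1/2$, independently of whether it has these properties. So the expected number of loose, non-pivotal positions in $I\cup\{t\}$ is at most $2b$.

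For the pivotal positions, let $\varphi(q)=\mathbb E_q R(H,J)$. Differentiating this polynomial gives the Margulis–Russo formula
$$\varphi'(q)=\sum_{i\in I\cup\{t\}}\mathbb E_q\big[R(H,J\cup\{i\})-R(H,J\setminus\{i\})\big].$$
The differences are nonnegative integers, so $\varphi'(q)$ bounds the expected number of pivotal positions. Its average over $q\in[1/2,1]$ is $2(\varphi(1)-\varphi(1/2))\le2r(T)$. In total, at most $2(b+r(T))$ positions are loose in expectation.

Suppose $I$ contains $n_I$ clean rounds. Since the adversary is oblivious, swapping one of these positions with $t$ preserves the joint law of $(H,J)$. By (R1), all $n_I+1$ positions are equally likely to be loose. Therefore
$$\Pr[\hat y_t=\bot]\le\frac{2(b+r(T))}{n_I+1}.$$

If $t$ is the $k$-th clean round and $k\geq2$, some past block has $n_I\ge(k-1)/h$. The probability of abstaining is then at most $2h(b+r(T))/k$. This bound is trivial for $k=1$. Sum over $k$ and use $1+\ln T\le h$. ∎

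**Lemma 5.6 (Misclassification error).** *The number of predictions of Algorithm 1 at distance more than $2\gamma$ from the true label is at most $\sum_{e=0}^{h-2}T\,2^{-e}\,r(2^e)$.*

*Proof.* If such a prediction follows the block $I$, then $y_t\notin Y_{t,I}$, so $R(H_t,J_I)<R(H_{t-1},J_I)$. From the end of $I$ onward, this rank is nonincreasing by (R2) and lies between $0$ and $r(|I|)$. So $I$ causes at most $r(|I|)$ such predictions. At most $T2^{-e}$ intervals of length $2^e$ ever serve as past blocks. ∎

*Proof of Theorem 5.2.* By Lemmas 5.3 and 5.6, at most $h\Lambda T/b\le h\sqrt{\Lambda T}$ predictions cost more than $2\gamma$, and each costs at most one. By Lemmas 5.3 and 5.5, the expected number of clean abstentions is at most $2h^2(b+\Lambda T/b)\le6h^2\sqrt{\Lambda T}$. ∎

*Proof of Theorem 3.2.* If every $\mathrm{FDim}_\gamma$ is finite, Theorem 5.2 gives $\limsup_T\mathcal E_T/T\le2\gamma$ for every $\gamma>0$. Otherwise Proposition 4.1 gives linear error, even with $\mathcal D$ known. ∎

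## 6 Star-based Learner and the Faster Rates

We return to classification. Let $V_t=\mathcal F|_{H_{t-1}}$ be the version space before round $t$.

> **Algorithm 2: Star-based prediction with abstention**
>
> At round $t$, find the labels $a$ with $s_b(V_t^{x_t\to a})=s_b(V_t)$. If there are two or more, output $\bot$. If there is exactly one, predict it. If there is none, predict any label.

**Theorem 6.1.** *Suppose $\mathrm{STDim}(\mathcal F)=k<\infty$. With $b=k+1$, Algorithm 2 has expected error at most $k+k(k+1)(1+\ln T)$, even against adaptive adversaries.*

*Proof.* Initially $s_b(\mathcal F)\le k$. The value $s_b(V_t)$ never increases, stays nonnegative, and drops at every mistake. So there are at most $k$ mistakes, and at most $k+1$ phases on which the value is constant.

Condition on the history at the start of a phase, with version space $V$ and $s_b(V)=m$. The subsequent clean examples can be generated in order from an infinite i.i.d. sequence independent of this history. Let $S$ be its first $\ell$ terms. Call position $i$ *unsettled* if some $a\ne y_i$ has $s_b(V|_{S^{i\to a}})\ge m$.

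At most $k$ positions are unsettled, since any $b$ of them would form a star witnessing $s_b(V)\ge m+1$. By symmetry, position $\ell$ is unsettled with probability at most $k/\ell$.

At the $\ell$-th clean round of the phase, $V_t\subseteq V|_{S_{-\ell}}$. An abstention there thus implies that position $\ell$ is unsettled. Sum over $\ell\le T$ and over the phases. ∎

We next show that no rate lies between $\log T$ and $\sqrt T$.

**Proposition 6.2.** *If $\mathrm{STDim}(\mathcal F)=\infty$ and $T\ge4$, then $\mathcal E_T(\mathcal F)\ge\lfloor\sqrt T\rfloor/8$.*

*Proof.* Let $b=\lfloor\sqrt T\rfloor$, so that $s_b(\mathcal F)\ge b$. Start with $U_1=\mathcal F$. For $j=1,\dots,b$, take a star witnessing $s_b(U_j)\ge b-j+1$, and flip one uniformly random *special* point of it. Let $U_{j+1}$ be the restriction of $U_j$ to the flipped star. Choose $f^\star\in U_{b+1}$.

Use $b$ phases of $b$ rounds. In phase $j$, the instances are i.i.d. uniform on the $j$-th star. One uniformly random phase is clean, which defines $\mathcal D$. All other rounds are injected, and leftover rounds repeat a point of the first star. The stream is independent of which phase is clean. So an abstention in any phase costs $1/b$ in expectation.

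Tell the learner the special points of earlier phases. Consider one of the first $\lceil b/4\rceil$ rounds of a phase. With probability at least $1/2$, neither the special point nor the current instance has appeared earlier in the phase. The special point is then uniform among the previously unseen points, of which there are between $2$ and $b$. Each of the two possible labels has probability at least $1/b$, so every output costs at least $1/b$. The total is at least $b\cdot\frac b4\cdot\frac12\cdot\frac1b=\frac b8$. ∎

The last bound is the standard random-branch argument, as in [BHMvHY21].

**Proposition 6.3.** *If $\mathrm{LDim}(\mathcal F)=\infty$, then $\mathcal E_T(\mathcal F)\ge(\ln T)/4$.*

*Proof.* Unfold Definition 2.3 into a binary tree of depth $T^2$. Choose a uniformly random branch and a target consistent with it. Let $\mathcal D$ return the instance at a uniformly random depth on this branch, and make no injections. With each draw, also reveal its depth and the branch above it.

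With probability at least $1/(2t)$, draw $t$ is deeper than all earlier draws. Its label is then a fair choice between two labels, and every output costs at least $1/2$. Sum over $t$. ∎

*Proof of Theorem 3.1.* If $\mathrm{LDim}(\mathcal F)<\infty$, at most one label of each instance preserves the Littlestone dimension of the version space. Predicting it gives at most $\mathrm{LDim}(\mathcal F)$ mistakes [Lit88, DSBS15].

The second row follows from Theorem 6.1 and Proposition 6.3. The third follows from Theorem 5.2 with $\gamma=0$ and Proposition 6.2. The fourth is Proposition 4.1.

Comparing these upper and lower bounds shows that finite $\mathrm{LDim}$ implies finite $\mathrm{STDim}$, which implies finite $\mathrm{FDim}$. So exactly one row applies. ∎

## 7 Rates for Regression

When the class has small packing numbers, a counting argument improves the rank bound. For a class of total functions, let $P(\gamma)$ be the largest number of its members that are pairwise more than $\gamma$ apart, in supremum distance, on some $T$ points.

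**Lemma 7.1.** *Let $k>\log_2P(\gamma)$ be an integer and let $b\ge2k$. Then Algorithm 1 makes at most $2kT/b$ predictions with loss above $2\gamma$, and at most $3h^2b$ clean abstentions in expectation.*

*Proof.* If $r(T)\ge k$, the game has $b^k$ plays of length $k$. They produce at least $b^k/k!\ge2^k$ different sets of flipped positions. Functions realizing two different sets have far values at any position of the symmetric difference. This contradicts the choice of $k$, so $r(T)<k$. Also $r(L)=0$ for $L<b$. Apply Lemmas 5.5 and 5.6. ∎

**Remark.** For total binary classes of VC dimension $d\le T$, the Sauer–Shelah lemma allows $k=O(d\log T)$. Algorithm 1 therefore recovers the $\sqrt{dT}$ rate of [BEGNY26], up to a fixed power of $\log T$.

Now let $\mathcal Y=[0,1]$ with the absolute loss. Recall that $\mathrm{fat}_\gamma(\mathcal F)$ is the largest number of points, each with a reference level, on which $\mathcal F$ realizes every pattern of lying at least $\gamma$ above or below these levels. We use the bound of [ABCH97]: for a universal constant $C$,
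$$\log P(\gamma)\le C\big(1+\mathrm{fat}_{\gamma/C}(\mathcal F)\big)\log^2(2T/\gamma).$$

**Theorem 7.2.** *Let $p>0$ and $\alpha=\max\{1/2,\ p/(p+1)\}$. Every $\mathcal F\subseteq[0,1]^{\mathcal X}$ with $\mathrm{fat}_\gamma(\mathcal F)=O(\gamma^{-p})$ has $\mathcal E_T(\mathcal F)=\tilde O(T^\alpha)$. Some such class has $\mathcal E_T(\mathcal F)=\Omega(T^\alpha)$.*

*Proof.* **Upper bound.** Let $\gamma_i=2^{-i}$ for $i=1,\dots,s$, where $s=\lceil(\log_2T)/(p+1)\rceil$. Run Algorithm 1 at each scale $\gamma_i$, with
$$k_i=\lfloor\log_2P(\gamma_i)\rfloor+1=\tilde O(\gamma_i^{-p}),\qquad b_i=2k_i+\big\lceil\sqrt{\gamma_ik_iT}\big\rceil.$$
Abstain if any copy abstains. Otherwise, let $Q_i$ be the set of labels within $2\gamma_i$ of the prediction of copy $i$. Note that $Q_1=[0,1]$. Output a point of $Q_1\cap\dots\cap Q_j$ for the largest $j$ that makes this set nonempty.

If the true label lies in every $Q_i$, the loss is at most $4\gamma_s$. Otherwise let $Q_i$ be the first set that misses it. Then the output and the true label both lie in $Q_{i-1}$, so the loss is at most $8\gamma_i$. By Lemma 7.1, the expected error is at most
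$$4\gamma_sT+\sum_{i\le s}\Big(\frac{16\gamma_ik_iT}{b_i}+3h^2b_i\Big)=\tilde O\Big(\gamma_sT+\gamma_s^{-p}+\max_{i\le s}\sqrt{\gamma_i^{1-p}T}\Big)=\tilde O(T^\alpha).$$

**Lower bound for $p\le1$.** Take the class of tree paths from Section 3.3. It has VC dimension one. Any $b$ children of the current endpoint form a star, so its star-tree dimension is infinite. For binary labels, a real prediction has the same expected loss as its randomized rounding. Proposition 6.2 therefore gives $\Omega(\sqrt T)$.

**Lower bound for $p>1$.** Let the domain consist of groups $i=0,1,\dots$, where group $i$ has $d_i=\lceil2^{ip}\rceil$ disjoint copies of $[0,1]$. A function in the class chooses a group $i$. It equals $2^{-i}$ times a threshold function on each copy in that group, and is zero elsewhere. A set shattered at scale $\gamma$ has at most one point per copy, and uses only groups with $2^{-i}\ge2\gamma$. Hence $\mathrm{fat}_\gamma=O(\gamma^{-p})$.

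Take $i=\lfloor(\log_2T)/(p+1)\rfloor$, and draw the $d_i$ thresholds independently and uniformly. Use $B=\lfloor T/d_i\rfloor$ phases of $d_i$ rounds. In phase $j$, each instance is the $j$-th binary search query for the threshold of a uniformly random copy. One uniformly random phase is clean, and all other rounds are injected. An abstention in any phase costs $1/B$ in expectation.

In the first $\lceil d_i/2\rceil$ rounds of a phase, the instance is new with probability at least $1/2$. Its label is then equally likely to be $0$ or $2^{-i}$. The expected error is therefore at least
$$\frac{Bd_i}{4}\min\{2^{-i-1},1/B\}=\Omega\big(T^{p/(p+1)}\big).\qquad∎$$

## 8 Discussion and Future Directions

Abstention makes every binary PAC learnable class resilient to oblivious injections, but not every multiclass one. The obstruction is the ability to flip labels in any order. Without it, the error in classification is always $\tilde O(\sqrt T)$.

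**Dependence on the dimension.** Lemma 5.3 loses a factor $(\log T)^{O(d^2)}$, and we do not know the right dependence on $d$. The connection with Davenport–Schinzel sequences suggests that some slowly growing factor may be unavoidable in that lemma.

**Adaptive injections.** All our lower bounds, and the $O(1)$ and $O(\log T)$ upper bounds, also hold for adaptive adversaries. Lemma 5.5 uses obliviousness, so the upper bounds of Theorems 5.2 and 7.2 do not cover them.

**Known distributions.** Knowing $\mathcal D$ does not change which classes are learnable, but it can change the rate. Proposition 4.3 shows that it does not always give logarithmic error. Which rates occur in that setting?

**Noise and computation.** Our learners need realizable labels, and we give no efficient way to compute their ranks. It would be interesting to remove either limitation for general label spaces.
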